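\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\HD}{H^{\Delta}}
\newcommand{\pp}{\boldsymbol{p}}
\DeclareMathOperator{\esum}{sum}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On the strength and the limits of double preconditioning\\
of interval parametric linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study double preconditioning of interval parametric linear systems with
affine-linear dependencies and a nonsingular midpoint matrix. A preconditioner is
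judged by the spectral radius of the radius matrix that it produces. For one
parameter, Skalna and Hlad\'{\i}k showed that this value can be kept within the factor
$\sqrt2$ of the spectral radius of the normalized coefficient matrix. We extend their
result to $K$ parameters, with the 1-radius of the coefficient matrices in place of the
spectral radius. For systems of order $n$ the factor is at most
$\min\{\sqrt{Kn},Cn^{2/3}\}$, and the first bound is approached by preconditioners
computed from a Lyapunov equation. The worst-case factor is of exact order $\sqrt n$ for
every fixed $K\geqslant3$, it is $n^{1/2-o(1)}$ for $K=2$, and it equals $\sqrt2$ for
$K=1$ and even $n$. If the midpoint inverse may be split into rectangular factors, then
the factor drops to $(1+\epsilon)\sqrt n$ for every $K$, and to $4/\pi+\epsilon$ for one
parameter. We also show that computing the optimal value over square preconditioners is
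NP-hard.

\medskip\noindent
\textbf{Keywords} preconditioning $\cdot$ interval parametric linear systems $\cdot$
strong regularity $\cdot$ 1-radius
\end{abstract}

\section{Introduction}

Linear models whose data depend on a few imprecisely known quantities arise in
structural mechanics, circuit analysis and many other fields. Such a model is described
by the family of systems
\begin{equation}\label{eq:sys}
A(p)x=b(p),\quad p\in\pp,\qquad A(p)=A^{(0)}+\sum_{k=1}^KA^{(k)}p_k\in\R^{n\times n},
\end{equation}
where $\pp$ is an interval vector. The usual enclosure methods precondition
\eqref{eq:sys} and then require that a certain nonnegative matrix has spectral radius
less than one (cf.~\cite{Hla12,Pop04,SH21}). The preconditioner thus decides how much
uncertainty can be handled. We ask how small this spectral radius can be made.

\subsection{Intervals and notation}

The midpoint and the radius of $\pp$ are $p^c$ and $p^\Delta$. Throughout the paper,
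$A^c=A(p^c)$ is nonsingular. We put
\[
A_k=p_k^\Delta(A^c)^{-1}A^{(k)},\qquad \cA=(A_1,\dots,A_K),
\]
so that $(A^c)^{-1}A(p)=I_n+\sum_k\varepsilon_kA_k$ with $\varepsilon_k\in[-1,1]$.
Every tuple of real $n\times n$ matrices arises in this way.

Absolute values and inequalities between matrices are understood entrywise, $\esum(M)$ is
the sum of the entries of $M$, and $\rho(M)$ is its spectral radius. We write
$\|\cdot\|_1$, $\|\cdot\|_2$ for the usual vector norms and the induced matrix norms,
$\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the canonical unit vectors. The
letters $c,C,C_0$ denote positive absolute constants.

\paragraph{The 1-radius.}
For a word $w=k_1\dots k_\ell$ of length $|w|=\ell$ let
$A_w=A_{k_1}\cdots A_{k_\ell}$; the empty word gives $I_n$. Define
\[
\rho_1(\cA)=\lim_{\ell\to\infty}\Big(\sum_{|w|=\ell}\|A_w\|\Big)^{1/\ell},\qquad
\rho_2(\cA)=\rho\Big(\sum_{k=1}^KA_k\otimes A_k\Big)^{1/2}.
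\]
Up to normalization, these are the 1-radius and the 2-radius of $\cA$
(cf.~\cite{Pro97,Wan96}). The limit exists and does not depend on the norm. We have
$\rho_1(\cA)\leqslant\sum_k\|A_k\|_2$, and $\rho_1(\cA)=\rho(A_1)$ if $K=1$.

\subsection{Preconditioning}

For standard interval matrices, left preconditioning by the midpoint inverse suffices
for checking strong regularity \cite{Neu90}. Skalna and Hlad\'{\i}k \cite{SH21} found
that parametric matrices behave differently, and they introduced \emph{double
preconditioning} $LA(p)R$ with $RL=(A^c)^{-1}$. We will also admit rectangular factors.

\begin{definition}
A \emph{preconditioner of order} $m\geqslant n$ is a pair $L\in\R^{m\times n}$,
$R\in\R^{n\times m}$ with $RL=(A^c)^{-1}$. With $S=LA^c$ this condition reads $RS=I_n$.
We put
\[
\HD=\sum_{k=1}^K|SA_kR|,\qquad
\mu_m(\cA)=\inf_{RS=I_n}\rho(\HD),\qquad \mu(\cA)=\mu_n(\cA).
\]
\end{definition}

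For $m=n$ we have $S=R^{-1}$, and the interval hull of $\{LA(p)R\mid p\in\pp\}$ is
$I_n+[-1,1]\HD$. This interval matrix is regular if and only if $\rho(\HD)<1$. Hence
$A(\pp)$ is strongly regular in the sense of \cite{SH21} if and only if $\mu(\cA)<1$.
Padding $R$ and $S$ by zeros shows that $\mu_m$ is nonincreasing in $m$.

The guarantee proved in \cite{SH21} for coefficient matrices of arbitrary rank concerns
one parameter. If $A_1$ is transformed to a real block diagonal form $D$, then
$\rho(|D|)\leqslant\sqrt2\,\rho(A_1)$. This estimate is tight, and transforming an
individual $2\times2$ block does not improve it. In our notation, the bound is
$\mu(\cA)\leqslant\sqrt2\,\rho_1(\cA)$ for $K=1$. For several parameters, \cite{SH21}
compares heuristics and leaves the best choice of $L,R$ open.

No preconditioner can get below $\rho_1$ (Lemma~\ref{lem:lower}), so we consider the
worst-case factor
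\[
\kappa(n,K)=\sup\{\mu(\cA)/\rho_1(\cA)\mid \cA\in(\R^{n\times n})^K,\ \rho_1(\cA)>0\}.
\]
Our main result determines its growth for every fixed number of parameters.

\begin{theorem}\label{thm:square}
Let $n\geqslant2$.
\begin{itemize}
\item[(i)] For every $K$ and every $\cA$,
\[
\rho_1(\cA)\leqslant\mu(\cA)\leqslant\min\{\sqrt{Kn},\,Cn^{2/3}\}\,\rho_1(\cA).
\]
\item[(ii)] If $K\geqslant3$, then $\kappa(n,K)\geqslant c\sqrt n$.
\item[(iii)] $\kappa(n,2)\geqslant\sqrt n\,\exp\big(-C(\ln n)^{2/3}\big)$.
\item[(iv)] $\kappa(n,1)\leqslant\sqrt2$, with equality for every even $n$.
\end{itemize}
\end{theorem}

Thus $\kappa(n,K)=\Theta(\sqrt n)$ for fixed $K\geqslant3$, and a bound independent of
the dimension exists only for $K=1$. For $K=1$ and $n=2$, part (i) is the bound of
\cite{SH21} for a block. The inequality in (iv) also comes from \cite{SH21}; the
equality is new for $n>2$.

Rectangular factors remove the dependence on $K$, and they improve the constant
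$\sqrt2$.

\begin{theorem}\label{thm:rect}
\leavevmode
\begin{itemize}
\item[(i)] If $0<\epsilon\leqslant1$ and $m\geqslant Cn/\epsilon^2$, then for every $K$
and every $\cA$,
\[
\rho_1(\cA)\leqslant\mu_m(\cA)\leqslant(1+\epsilon)\sqrt n\,\rho_1(\cA).
\]
\item[(ii)] For every $n$ and every $\beta<\sqrt{2/\pi}$ there are $K$ and $\cA$ such
that $\mu_m(\cA)>\beta\sqrt n\,\rho_1(\cA)$ for all $m\geqslant n$.
\item[(iii)] If $K=1$, $d\geqslant2$ is an integer and $m\geqslant dn/2$, then
\[
\mu_m(\cA)\leqslant\frac{2}{d\sin(\pi/(2d))}\,\rho(A_1).
\]
The factor is $\sqrt2$ for $d=2$, it is $4/3$ for $d=3$, and it tends to $4/\pi$.
\end{itemize}
\end{theorem}

Concerning the choice of a square preconditioner, we further show that
\begin{itemize}
\item[$-$] the strategy S0 of \cite{SH21} for rank one matrices with linearly
independent column vectors is optimal (Proposition~\ref{prop:rankone}),
\item[$-$] without the independence, deciding whether $\mu(\cA)\leqslant1$ is NP-hard
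(Proposition~\ref{prop:np}), and
\item[$-$] if $\rho_2(\cA)>0$, then one Lyapunov equation gives a preconditioner within
the factor $(1+\epsilon)\sqrt{Kn}$ of the optimum (Proposition~\ref{prop:lyap}).
\end{itemize}

\paragraph{Related work.}
The upper bounds adapt known tools. The norm in Lemma~\ref{lem:norm} is the construction
of Rota and Strang \cite{RS60}, in the form used for the $p$-radius by Protasov
\cite{Pro97}. Kronecker products and ellipsoidal norms were used to approximate the joint
spectral radius by Blondel and Nesterov \cite{BN05}. The relation between sums of norms
of products and entrywise absolute values appears, for weighted automata, in Bailly and
Denis \cite{BD11}. The exponent $2/3$ rests on a recent theorem of Friedland, Naor and
Youssef \cite{FNY26}. Theorem~\ref{thm:rect}(i) uses Lewis' change of density
\cite{Lew78} and the sparsification theorem of Reis and Rothvoss \cite{RR26}.

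Most of the work goes into the lower bounds in Theorem~\ref{thm:square}(ii) and (iii).
We count sign patterns, as is done for matrix rigidity \cite{PR94,Val77}. The additional
difficulty is that the preconditioner may be arbitrarily ill-conditioned. To our
knowledge, the factor $\kappa(n,K)$ has not been estimated before for $K\geqslant2$.

\section{Properties of preconditioners}

First we check that a preconditioner of any order can be used for solving
\eqref{eq:sys}.

\begin{proposition}\label{prop:valid}
Let $RL=(A^c)^{-1}$ and $H(p)=I_m+L(A(p)-A^c)R$. The interval hull of
$\{H(p)\mid p\in\pp\}$ is $I_m+[-1,1]\HD$. If $\rho(\HD)<1$, then $H(p)$ and $A(p)$ are
nonsingular for each $p\in\pp$, and the solution of $A(p)x=b(p)$ is $x=Ry$, where
$H(p)y=Lb(p)$.
\end{proposition}

\begin{proof}
We have $H(p)=I_m+\sum_k\varepsilon_kSA_kR$, which gives the hull and the nonsingularity
of $H(p)$. The identity $\det(I+XY)=\det(I+YX)$ yields $\det H(p)=\det A(p)/\det A^c$.
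Finally, $RH(p)=(A^c)^{-1}A(p)R$, so multiplying $H(p)y=Lb(p)$ by $A^cR$ gives
$A(p)Ry=b(p)$.
\end{proof}

The value $\rho(\HD)$ is at most the largest column sum of $\HD$. The standard converse
is the following.

\begin{lemma}\label{lem:scale}
If $\mu(\cA)<t$, then there is a nonsingular $R$ with
$\sum_k\esum|R^{-1}A_kR|<tn$.
\end{lemma}

\begin{proof}
Take a square $R$ with $\rho(\HD)<t$, and let $\mathbf 1$ be the vector of ones. The
vector $v^T=\mathbf 1^T(I_n-\HD/t)^{-1}$ is positive and $v^T\HD<tv^T$. Let
$D=\diag(v)$. Replacing $R$ by $RD^{-1}$ replaces $\HD$ by $D\HD D^{-1}$, all of whose
column sums are less than $t$.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $m\geqslant n$ we have $\rho_2(\cA)\leqslant\rho_1(\cA)\leqslant\mu_m(\cA)$.
\end{lemma}

\begin{proof}
The first inequality follows from Gelfand's formula and
\[
\Big\|\Big(\sum_kA_k\otimes A_k\Big)^\ell\Big\|_2
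\leqslant\sum_{|w|=\ell}\|A_w\|_2^2\leqslant\Big(\sum_{|w|=\ell}\|A_w\|_2\Big)^2 .
\]
For the second one let $RS=I_n$ and $M_k=SA_kR$. Then $A_w=RM_wS$, whence
$\sum_{|w|=\ell}|A_w|\leqslant|R|\,(\HD)^\ell\,|S|$. Summing the entries and taking
$\ell$-th roots gives $\rho_1(\cA)\leqslant\rho(\HD)$.
\end{proof}

\begin{lemma}\label{lem:norm}
For every $\gamma>\rho_1(\cA)$ there is a matrix $V$ with $n$ columns and of rank $n$
such that
\begin{equation}\label{eq:norm}
\sum_{k=1}^K\|VA_kx\|_1\leqslant\gamma\|Vx\|_1\qquad\text{for all }x\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\ell\geqslant1$ with $\sum_{|w|=\ell}\|A_w\|_1\leqslant\gamma^\ell$. Form $V$ by
stacking the matrices $\gamma^{-|w|}A_w$ with $0\leqslant|w|<\ell$. The left-hand side
of \eqref{eq:norm} equals
$\gamma\sum_{1\leqslant|w|\leqslant\ell}\gamma^{-|w|}\|A_wx\|_1$. In this sum the words
of length $\ell$ contribute at most $\|x\|_1$, which is the contribution of the empty
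word to $\|Vx\|_1$.
\end{proof}

\section{Double preconditioning}

We proceed from simple coefficient matrices to general ones.

\paragraph{Several rank one matrices.}
Let $A_k=a_kb_k^T\neq0$, and let $G$ be the $K\times K$ matrix with
$G_{jk}=|b_j^Ta_k|$. Matrices of this type occur in the regularity conditions of
Neumaier and Pownuk \cite{NP07} and Popova \cite{Pop19}. For linearly independent $a_k$,
the strategy S0 of \cite{SH21} takes $R$ with $R^{-1}a_k=e_k$. It was the best strategy
in the rank one experiments of \cite{SH21}, but its optimality was doubted there.

\begin{proposition}\label{prop:rankone}
We have $\rho_1(\cA)=\rho(G)$. If $R^{-1}a_k=e_k$ for all $k$, then $\rho(\HD)=\rho(G)$,
so $R$ is optimal among the preconditioners of all orders.
\end{proposition}

\begin{proof}
Let $\alpha$ and $\beta$ be the positive vectors with entries $\|a_k\|_2$ and
$\|b_k\|_2$. Then $\sum_{|w|=\ell}\|A_w\|_2=\alpha^TG^{\ell-1}\beta$, which gives the
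first claim. Put $X=(a_1\,\dots\,a_K)$ and $Y=(b_1\,\dots\,b_K)$. We have
$\HD=|R^{-1}X|\cdot|Y^TR|$ and $R^{-1}X=\binom{I_K}{0}$. Therefore
\[
\rho(\HD)=\rho\big(|Y^TR|\cdot|R^{-1}X|\big)=\rho(|Y^TX|)=\rho(G).
\]
Optimality follows from Lemma~\ref{lem:lower}.
\end{proof}

For dependent vectors the problem is hard. Given two finite lists of vectors $a_j$ and
$b_l$, consider the \emph{product family} of all matrices $a_jb_l^T$. Let $s_i^T$ be the
rows of $S$ and $r_i$ the columns of $R$. Then
\begin{equation}\label{eq:product}
\rho_1(\cA)=\sum_{j,l}|b_l^Ta_j|,\qquad
\rho(\HD)=\sum_{i=1}^m\Big(\sum_j|s_i^Ta_j|\Big)\Big(\sum_l|b_l^Tr_i|\Big).
\end{equation}
Indeed, $\sum_{|w|=\ell}\|A_w\|_2
=(\sum_j\|a_j\|_2)(\sum_l\|b_l\|_2)(\sum_{j,l}|b_l^Ta_j|)^{\ell-1}$. The matrix
$\HD=(\sum_j|Sa_j|)(\sum_l|b_l^TR|)$ has rank at most one, so its spectral radius is its
trace.

\begin{proposition}\label{prop:np}
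Deciding whether $\mu(\cA)\leqslant1$ is NP-hard, even for rational matrices of rank at
most one with $\rho_1(\cA)=1$.
\end{proposition}

\begin{proof}
Vavasis \cite{Vav09} proved that the following problem is NP-hard: given a nonnegative
rational matrix $F$ of rank $n$, decide whether $F=WZ$ for nonnegative $W,Z$ of inner
dimension $n$. We may assume that $\esum(F)=1$. Compute a rational factorization
$F=Y^TX$ of inner dimension $n$. Let $\cA$ be the product family of the columns $a_j$ of
$X$ and $b_l$ of $Y$. By \eqref{eq:product}, $\rho_1(\cA)=1$.

The real factorizations $F=WZ$ of inner dimension $n$ are exactly the pairs $W=Y^TR$,
$Z=R^{-1}X$ with $R$ nonsingular. By \eqref{eq:product}, $\mu(\cA)$ is the infimum of
$\esum(|W|\,|Z|)$ over these factorizations. We can rescale so that the $i$-th column of
$W$ and the $i$-th row of $Z$ have the same 1-norm for each $i$. The sublevel sets then
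become compact, so the infimum is attained. Since $|W|\,|Z|\geqslant F$, we have
$\mu(\cA)\leqslant1$ if and only if $|W|\,|Z|=F$ for some factorization. This happens if
and only if $F$ has a nonnegative factorization of inner dimension $n$.
\end{proof}

\paragraph{One matrix of arbitrary rank.}
Let $K=1$. The real Jordan form of $A_1$ is block triangular, and the block of the
eigenvalues $\alpha\pm i\beta$ contributes $|\alpha|+|\beta|$ to $\rho(\HD)$. As in
\cite{SH21}, this gives
\begin{equation}\label{eq:jordan}
\mu(\cA)\leqslant\max\{|\alpha|+|\beta|\mid\alpha+i\beta\text{ is an eigenvalue of }A_1\}
\leqslant\sqrt2\,\rho(A_1).
\end{equation}
A preconditioner that mixes different blocks can do better
(Example~\ref{ex:cycle}). It cannot if all blocks are equal.

\begin{proposition}\label{prop:blocks}
If $K=1$ and $(A_1-\alpha I_n)^2=-\beta^2I_n$ with real $\alpha$ and real $\beta\neq0$,
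then $\mu(\cA)=|\alpha|+|\beta|$.
\end{proposition}

\begin{proof}
Every $M=R^{-1}A_1R$ satisfies the same equation, and $\tr M=n\alpha$. The diagonal
entries of the equation read
$\sum_{j\neq i}M_{ij}M_{ji}=-\beta^2-(M_{ii}-\alpha)^2$. Thus
$\sum_{j\neq i}|M_{ij}M_{ji}|^{1/2}\geqslant|\beta|$ for each $i$. By the inequality of
arithmetic and geometric means,
\[
\esum|M|\geqslant\sum_i|M_{ii}|+\sum_i\sum_{j\neq i}|M_{ij}M_{ji}|^{1/2}
\geqslant n(|\alpha|+|\beta|).
\]
Lemma~\ref{lem:scale} gives $\mu(\cA)\geqslant|\alpha|+|\beta|$, and \eqref{eq:jordan}
gives the opposite inequality.
\end{proof}

Taking $n/2$ diagonal blocks $\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$
proves Theorem~\ref{thm:square}(iv).

\paragraph{Several higher rank matrices.}
In general, the coefficient matrices have no common canonical form. We instead choose a
scalar product in which they are small simultaneously.

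\begin{proposition}\label{prop:lyap}
Let $\gamma>\rho_2(\cA)$. The equation
\begin{equation}\label{eq:lyap}
P-\gamma^{-2}\sum_{k=1}^KA_k^TPA_k=I_n
\end{equation}
has a unique solution, which is symmetric and positive definite. If $P=S^TS$ with a
square $S$, and $R=S^{-1}$, then $\rho(\HD)\leqslant\sqrt{Kn}\,\gamma$. Consequently,
\[
\rho_2(\cA)\leqslant\rho_1(\cA)\leqslant\mu(\cA)\leqslant\sqrt{Kn}\,\rho_2(\cA).
\]
\end{proposition}

\begin{proof}
The linear map $P\mapsto\sum_kA_k^TPA_k$ has spectral radius $\rho_2(\cA)^2<\gamma^2$.
So the unique solution is the Neumann series $P=\sum_w\gamma^{-2|w|}A_w^TA_w$, which is
positive definite. For $M_k=SA_kR$, equation \eqref{eq:lyap} gives
$\sum_kM_k^TM_k=\gamma^2(I_n-R^TR)$. Hence $\sum_k\|M_ke_j\|_2^2\leqslant\gamma^2$ for
each $j$. The $j$-th column sum of $\HD$ is the sum of the absolute values of the $Kn$
entries of these vectors. By the Cauchy--Schwarz inequality, it is at most
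$\sqrt{Kn}\,\gamma$. Now let $\gamma\downarrow\rho_2(\cA)$ and use
Lemma~\ref{lem:lower}.
\end{proof}

If $\rho_2(\cA)>0$, the choice $\gamma=(1+\epsilon)\rho_2(\cA)$ gives
$\rho(\HD)\leqslant(1+\epsilon)\sqrt{Kn}\,\mu(\cA)$. Once $\gamma$ is chosen, we need
one linear system of order $n^2$ and one Cholesky decomposition, that is,
$\mathcal O(Kn^4+n^6)$ operations.

For many parameters the next bound is better. It completes the proof of
Theorem~\ref{thm:square}(i).

\begin{proposition}
For every $K$ we have $\mu(\cA)\leqslant Cn^{2/3}\rho_1(\cA)$.
\end{proposition}

\begin{proof}
By \cite[Theorem~1]{FNY26} and duality, every $n$-dimensional normed space is at
Banach--Mazur distance at most $Cn^{2/3}$ from $\ell_1^n$. Apply this to the norm
$\|Vx\|_1$ from Lemma~\ref{lem:norm}. We get a nonsingular $R$ such that
$\|R^{-1}x\|_1\leqslant\|Vx\|_1\leqslant Cn^{2/3}\|R^{-1}x\|_1$ for all $x$. The $j$-th
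column sum of $\HD$ is then
\[
\sum_k\|R^{-1}A_kRe_j\|_1\leqslant\sum_k\|VA_kRe_j\|_1
\leqslant\gamma\|VRe_j\|_1\leqslant Cn^{2/3}\gamma .
\]
It remains to let $\gamma\downarrow\rho_1(\cA)$.
\end{proof}

\section{Limits of double preconditioning}

We now prove Theorem~\ref{thm:square}(ii) and (iii). A random tuple of bounded integer
matrices has $\rho_1=\mathcal O(\sqrt n)$. We show that a good preconditioner would place
the tuple near a set described by too few real parameters, and that most tuples are far
from all such sets.

In this section $K\in\{2,3\}$ and $N=Kn^2$. Tuples $\cG=(G_1,\dots,G_K)$ are identified
with points of the Euclidean space $\R^N$.

\paragraph{Counting integer tuples.}
A \emph{model of dimension at most} $D$ is a set $f(Z)\subseteq\R^N$ of the following
form. The set $Z\subseteq\R^v$, where $v\leqslant4N$, is a real algebraic set of
dimension at most $D$, defined by polynomials of degree at most~5. The map $f$ is
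polynomial of degree at most~5.

We use two published results. First, Basu, Pollack and Roy \cite{BPR05} proved the
following. Let $Z\subseteq\R^v$ have dimension at most $D$ and be defined by polynomials
of degree at most $d$. Then $s$ polynomials of degree at most $d$ attain at most
\begin{equation}\label{eq:bpr}
d(2d-1)^{v-1}\sum_{0\leqslant j\leqslant D}4^j\binom sj
\end{equation}
sign vectors on $Z$. Second, an $n\times n$ matrix with independent centered entries in
$[-q,q]$ has expected spectral norm at most $C_0q\sqrt n$; see Lata{\l}a \cite{Lat05}.

\begin{lemma}\label{lem:count}
Let $0<\delta<1/2$ and $q=\lceil(64\,\mathrm e\cdot9^4)^{1/\delta}\rceil$. Let at most
$4^N$ models of dimension at most $D=(1-2\delta)N$ be given. Then there is
$\cG\in\{-q,\dots,q\}^N$ such that $\sum_k\|G_k\|_2\leqslant6C_0q\sqrt n$ and no point of
any of the models is within distance $\frac12\sqrt{\delta N}$ of $\cG$.
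\end{lemma}

\begin{proof}
Put $Q=2q+1$ and $\Gamma=\{-q,\dots,q\}^N$, and fix one model $f(Z)$. For $z\in\R^N$
obtain $\hat z\in\Gamma$ by rounding each coordinate to the nearest element of
$\{-q,\dots,q\}$, with ties rounded up. On $f(Z)$, the rounding is determined by the
signs of the $s=2qN$ polynomials $f_i-h$, where $h=-q+\frac12,\dots,q-\frac12$. We have
\[
\sum_{0\leqslant j\leqslant D}4^j\binom sj\leqslant(4Q)^D\sum_j\binom sjQ^{-j}
=(4Q)^D(1+1/Q)^s\leqslant(4Q)^D\mathrm e^N .
\]
So, by \eqref{eq:bpr} with $d=5$, the points of $f(Z)$ have at most
$(4\,\mathrm e\cdot9^4)^NQ^{(1-2\delta)N}$ different roundings.

Suppose that $g\in\Gamma$ and $\|g-z\|_2\leqslant\frac12\sqrt{\delta N}$. If
$g_i\neq\hat z_i$, then $|g_i-z_i|\geqslant\frac12$. Hence $g$ differs from $\hat z$ in
at most $\delta N$ coordinates, which leaves at most $2^NQ^{\delta N}$ possibilities for
$g$ once $\hat z$ is given. The proportion of points of $\Gamma$ that are this close to
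a point of the model is therefore at most
$(8\,\mathrm e\cdot9^4\,Q^{-\delta})^N\leqslant8^{-N}$.

All the models together exclude a proportion of at most $2^{-N}<\frac12$. By Markov's
inequality, at least half of the points of $\Gamma$ satisfy
$\sum_k\|G_k\|_2\leqslant2KC_0q\sqrt n$. Some point meets both requirements.
\end{proof}

\paragraph{Tuples with a good preconditioner.}
Let $J\subseteq\{1,\dots,n\}^2$, and let $\Omega$ be a subset of the $N$ positions of a
tuple. Denote by $\cM(J,\Omega)$ the set of all tuples
\[
\big(U(XF_kY+T_k)U^T\big)_{k=1}^K ,
\]
where $U^TU=I_n$, $XY=I_n$, $XX^T$ is diagonal, the tuple $(F_k)$ vanishes outside
$\Omega$, and each $T_k$ vanishes on $J$. There are $(3+2K)n^2\leqslant4N$ variables.
The matrix $U$ ranges over a set of dimension $n(n-1)/2$. The matrix $X$ is a positive
diagonal matrix times an orthogonal one, and it determines $Y$, so $(X,Y)$ ranges over a
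set of dimension $n(n+1)/2$. Thus $\cM(J,\Omega)$ is a model of dimension at most
\begin{equation}\label{eq:dim}
n^2+|\Omega|+K(n^2-|J|).
\end{equation}

\begin{lemma}\label{lem:near}
Suppose that $M_k=R^{-1}G_kR$ satisfy $\sum_k\esum|M_k|\leqslant tn$. Let
$\sigma_1\geqslant\dots\geqslant\sigma_n$ be the singular values of $R$, and assume that
$\sigma_i\leqslant\lambda\sigma_j$ for all $(i,j)\in J$. Then for every $\tau>0$ there is
$\Omega$ with $|\Omega|\leqslant tn/\tau$ such that some point of $\cM(J,\Omega)$ is
within distance $\lambda\sqrt{\tau tn}$ of $\cG$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of positions at which the entries of $(M_k)$ exceed $\tau$ in
absolute value. Then $|\Omega|\leqslant tn/\tau$. Write $M_k=F_k+E_k$, where $(F_k)$
vanishes outside $\Omega$ and $(E_k)$ vanishes on $\Omega$. We have
$\sum_k\|E_k\|_F^2\leqslant\tau tn$.

Take the singular value decomposition $R=U\Sigma V^T$, and put $X=\Sigma V^T$,
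$Y=X^{-1}$. Then $XX^T=\Sigma^2$ and $G_k=U(XF_kY+XE_kY)U^T$. For every matrix $E$,
\begin{equation}\label{eq:svd}
(XEY)_{ij}=\frac{\sigma_i}{\sigma_j}\,(V^TEV)_{ij}.
\end{equation}
Let $T_k$ be $XE_kY$ with the entries in $J$ replaced by zeros. By \eqref{eq:svd},
\[
\sum_k\|G_k-U(XF_kY+T_k)U^T\|_F^2\leqslant\lambda^2\sum_k\|V^TE_kV\|_F^2
\leqslant\lambda^2\tau tn.\qedhere
\]
\end{proof}

Notice that the entries which $R$ may amplify are absorbed into the free variables
$T_k$. This is why the lemma needs no bound on the condition number of $R$.

\paragraph{Three parameters.}

\begin{proposition}\label{prop:three}
For every $n$ there is a triple $\cG$ of integer $n\times n$ matrices with
$\sum_k\|G_k\|_2\leqslant C\sqrt n$ and $\mu(\cG)\geqslant n/12$.
\end{proposition}

\begin{proof}
Let $\delta=1/24$ and $J=\{(i,j)\mid i\geqslant j\}$. Consider the models
$\cM(J,\Omega)$ with $|\Omega|\leqslant n^2/4$. There are at most $2^N$ of them, and by
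\eqref{eq:dim} their dimension is at most
\[
n^2+\tfrac14n^2+\tfrac32n^2=\tfrac{11}4n^2=(1-2\delta)N .
\]
Take $\cG$ from Lemma~\ref{lem:count}, and suppose that $\mu(\cG)<t=n/12$. By
Lemma~\ref{lem:scale}, we can apply Lemma~\ref{lem:near} with $\lambda=1$ and
$\tau=1/3$. It gives $|\Omega|\leqslant n^2/4$ and a point of $\cM(J,\Omega)$ whose
squared distance from $\cG$ is at most $n^2/36<n^2/32=\delta N/4$. This contradicts the
choice of $\cG$.
\end{proof}

We have $\rho_1(\cG)\leqslant C\sqrt n$, and $\rho_1(\cG)>0$ by
Proposition~\ref{prop:lyap}. Appending zero matrices changes neither $\mu$ nor $\rho_1$,
so Theorem~\ref{thm:square}(ii) follows. Dividing $\cG$ by $2\sum_k\|G_k\|_2$ shows that
double preconditioning can fail on very well conditioned systems.

\begin{corollary}
For every $n$ there is an $n\times n$ interval parametric matrix with three parameters
such that $\|A(p)-I_n\|_2\leqslant\frac12$ for all $p\in\pp$, while every square
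preconditioner yields $\rho(\HD)\geqslant c\sqrt n$.
\end{corollary}

\paragraph{Two parameters.}
For $K=2$ and the triangular set $J$, the bound \eqref{eq:dim} is about $N$, so the
previous argument just fails. We obtain the missing equations from the singular values
of $R$. Either many of them are close to each other, and then $J$ can be enlarged, or
they are so spread out that $G_1$ and $G_2$ have a common block that is almost zero.

\begin{proof}[Proof of Theorem~\ref{thm:square}(iii)]
Since $\kappa(n,2)\geqslant1$, we may enlarge $C$ and assume that $n$ exceeds an absolute
constant. Put
\[
\ell=\lceil(\ln n)^{1/3}\rceil,\quad a=\Big\lfloor\frac{9n}{20}\Big\rfloor,\quad
b=\Big\lfloor\frac{n}{10\ell}\Big\rfloor,\quad\delta=\frac1{3200\ell^2},\quad
\lambda=n^{2/\ell},\quad t=\frac{\delta n}{\lambda}.
\]
For large $n$ we have $b^2\geqslant n^2/(400\ell^2)=8\delta n^2$ and
$\delta N/4\geqslant1$. Also $5a^2-2an\geqslant n^2/10\geqslant4\delta n^2$, because
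$(5a^2-2an)/n^2$ tends to $0.1125$.

We use two kinds of models. For $h=1,\dots,\ell$ let
\[
I_h=\{a+(h-1)b+1,\dots,a+hb\},\qquad J_h=\{(i,j)\mid i\geqslant j\}\cup(I_h\times I_h).
\]
The sets $I_h$ lie in $\{a+1,\dots,n-a\}$, and
$|J_h|=n(n+1)/2+b(b-1)/2\geqslant(n^2+b^2)/2$. The models of the first kind are the sets
$\cM(J_h,\Omega)$ with $|\Omega|\leqslant4\delta n^2$. By \eqref{eq:dim}, their
dimension is at most $2n^2+4\delta n^2-b^2\leqslant(1-2\delta)N$.

There is one model $\cM_0$ of the second kind. Let $Z$ consist of the quadruples
$(P_1,P_2,B_1,B_2)$ of $n\times n$ matrices such that
\[
P_i=P_i^T=P_i^2,\quad\tr P_i=a,\quad P_1P_2=0,\quad P_2B_kP_1=0\qquad(i,k=1,2),
\]
and let $\cM_0$ be the set of the corresponding pairs $(B_1,B_2)$. The pairs of
projections form a manifold of dimension $a(n-a)+a(n-2a)$. For fixed projections, the
pairs $(B_1,B_2)$ form a linear space of dimension $2(n^2-a^2)$. Thus
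$\dim Z=2n^2-(5a^2-2an)\leqslant(1-2\delta)N$.

Altogether there are at most $\ell2^N+1\leqslant4^N$ models. Take $\cG$ from
Lemma~\ref{lem:count} and suppose that $\mu(\cG)<t$. By Lemma~\ref{lem:scale} there is
$R=U\Sigma V^T$ such that $M_k=R^{-1}G_kR$ satisfy $\sum_k\esum|M_k|<tn\leqslant n^2$.
We distinguish two cases.

\emph{Case $\sigma_a\geqslant n^2\sigma_{n-a+1}$.} Let $P_1$ and $P_2$ be the orthogonal
projections onto the spans of the first $a$ and the last $a$ columns of $U$,
respectively. Applying \eqref{eq:svd} to $M_k$ gives
\[
\sum_k\|P_2G_kP_1\|_F^2\leqslant n^{-4}\sum_k\|M_k\|_F^2\leqslant1\leqslant\delta N/4 .
\]
The pair $(G_k-P_2G_kP_1)_{k=1,2}$ belongs to $\cM_0$, a contradiction.

\emph{Case $\sigma_a<n^2\sigma_{n-a+1}$.} The product of the $\ell$ ratios
$\max_{i\in I_h}\sigma_i/\min_{i\in I_h}\sigma_i$ is less than $n^2$, so one of them is
at most $\lambda$. For this $h$ we have $\sigma_i\leqslant\lambda\sigma_j$ on $J_h$.
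Lemma~\ref{lem:near} with $\tau=1/(4\lambda)$ gives $|\Omega|\leqslant4\delta n^2$ and a
point of $\cM(J_h,\Omega)$ whose squared distance from $\cG$ is at most
$\lambda^2\tau tn=\delta n^2/4<\delta N/4$. This is again a contradiction.

Hence $\mu(\cG)\geqslant t$, while $0<\rho_1(\cG)\leqslant6C_0q\sqrt n$. Therefore
$\kappa(n,2)\geqslant\delta\sqrt n/(6C_0q\lambda)$. The claim follows since
$\ln(q/\delta)=\mathcal O(\ell^2)$ and $\ln\lambda\leqslant2(\ln n)^{2/3}$.
\end{proof}

\section{Rectangular preconditioning}

A factorization $RS=I_n$ with $m>n$ represents vectors in a redundant system of
directions. This freedom gives Theorem~\ref{thm:rect}.

\paragraph{Any number of parameters.}
We need two results.
\begin{itemize}
\item[$-$] Reis and Rothvoss \cite[Theorem~1]{RR26}: for every matrix $V$ with $n$
columns and every $0<\eta\leqslant1$, there is a nonnegative diagonal matrix $D$ with
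$\mathcal O(n/\eta^2)$ nonzero entries such that
$(1-\eta)\|Vx\|_1\leqslant\|DVx\|_1\leqslant(1+\eta)\|Vx\|_1$ for all $x$.
\item[$-$] Lewis \cite{Lew78}: if nonzero vectors $w_j$ span $\R^n$, then there is a
nonsingular $T$ such that the vectors $z_j=T^Tw_j$ satisfy
$\sum_jz_jz_j^T/\|z_j\|_2=I_n$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:rect}(i)]
The lower bound is Lemma~\ref{lem:lower}. Let $\gamma>\rho_1(\cA)$ and take $V$ from
Lemma~\ref{lem:norm}. Choose $D$ for $\eta=\epsilon/3$, and let $S$ consist of the
nonzero rows $w_j^T$ of $DV$. The matrix $S$ has rank $n$ and at most $Cn/\epsilon^2$
rows. Since $(1+\eta)/(1-\eta)\leqslant1+\epsilon$, inequality \eqref{eq:norm} gives
\[
\sum_k\|SA_kx\|_1\leqslant(1+\epsilon)\gamma\|Sx\|_1 .
\]
Take $T$ and $z_j$ from Lewis' theorem, and put $u_j=z_j/\|z_j\|_2$. Let $R$ have the
columns $Tu_j$. Then $RS=T\big(\sum_ju_jz_j^T\big)T^{-1}=I_n$, and taking the trace
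shows that $\sum_j\|z_j\|_2=n$. By the Cauchy--Schwarz inequality,
\[
\|SRe_i\|_1=\sum_j|z_j^Tu_i|\leqslant\Big(\sum_j\|z_j\|_2\Big)^{1/2}
\Big(\sum_j\frac{(z_j^Tu_i)^2}{\|z_j\|_2}\Big)^{1/2}=\sqrt n .
\]
So the $i$-th column sum of $\HD$, which is $\sum_k\|SA_kRe_i\|_1$, is at most
$(1+\epsilon)\gamma\sqrt n$. The bound on the order does not depend on $\gamma$, and we
let $\gamma\downarrow\rho_1(\cA)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rect}(ii)]
Let $\beta_n=\mathbb E|u_1|$, where $u$ is uniformly distributed on the unit sphere of
$\R^n$. For a standard Gaussian vector $g$ we have
$\sqrt{2/\pi}=\mathbb E|g_1|=\beta_n\mathbb E\|g\|_2\leqslant\beta_n\sqrt n$. Fix
$0<\eta<1$. By the uniform law of large numbers, there are unit vectors $a_1,\dots,a_M$
such that
\[
(1-\eta)\beta_n\|x\|_2\leqslant\frac1M\sum_j|a_j^Tx|\leqslant(1+\eta)\beta_n\|x\|_2
\qquad\text{for all }x .
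\]
Let $\cA$ be the product family of the vectors $a_j$ and $b_l=a_l/M^2$. By
\eqref{eq:product}, $0<\rho_1(\cA)\leqslant(1+\eta)\beta_n$, and every preconditioner
satisfies
\[
\rho(\HD)\geqslant(1-\eta)^2\beta_n^2\sum_{i=1}^m\|s_i\|_2\|r_i\|_2
\geqslant(1-\eta)^2\beta_n^2\tr(SR)=(1-\eta)^2\beta_n^2n .
\]
Thus $\mu_m(\cA)/\rho_1(\cA)\geqslant\frac{(1-\eta)^2}{1+\eta}\sqrt{2n/\pi}$ for all
$m$, and it suffices to take $\eta$ small.
\end{proof}

\paragraph{One parameter.}
Here we replace the two coordinate directions of each $2\times2$ block by $d$ equally
spaced ones.

\begin{proof}[Proof of Theorem~\ref{thm:rect}(iii)]
Let $u_j=(\cos(j\pi/d),\sin(j\pi/d))^T$ for $j=0,\dots,d-1$. Put
$R_0=(u_0\,\dots\,u_{d-1})$ and $S_0=\frac2dR_0^T$, so that $R_0S_0=I_2$. If $B$ is
$\varrho\geqslant0$ times the rotation by an angle $\theta$, then
\[
|S_0BR_0|_{ij}=\frac{2\varrho}d\,\Big|\cos\Big(\theta+\frac{(j-i)\pi}d\Big)\Big| .
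\]
Modulo $\pi$, the angles in one column are $\varphi+(h-\frac{d-1}2)\frac\pi d$,
$h=0,\dots,d-1$, for some $|\varphi|\leqslant\pi/(2d)$. They lie in $[-\pi/2,\pi/2]$,
and their cosines add up to $\cos\varphi/\sin(\pi/(2d))$. Therefore
$\rho(|S_0BR_0|)\leqslant2\varrho/(d\sin(\pi/(2d)))$.

Let $T^{-1}A_1T$ be the real Jordan form of $A_1$. Let $R'$ and $S'$ be block diagonal,
with the blocks $R_0$ and $S_0$ for each $2\times2$ diagonal block of this form, and
with the block $1$ for each real eigenvalue. Then $R=TR'$ and $S=S'T^{-1}$ give a
preconditioner of order at most $dn/2$. The matrix $|SA_1R|$ is block triangular, so its
spectral radius is the largest of those of its diagonal blocks. The factor in the
statement is at least one, so the bound also covers the real eigenvalues.
\end{proof}

\section{Numerical examples}

The following examples can be checked in exact arithmetic. In all of them $A^c$ is the
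identity matrix.

\begin{example}\label{ex:cycle}
Let $K=1$ and let $A_1$ be the matrix of a cyclic permutation of three elements. The
real Jordan form yields $\rho(\HD)=(1+\sqrt3)/2$, whereas $R=I_3$ yields the optimal
value~1. So optimality of the individual blocks does not imply optimality of the whole
preconditioner.
\end{example}

\begin{example}
Consider
\[
A_1=\frac15\begin{pmatrix}2&-3\\1&-2\end{pmatrix},\qquad
A_2=\frac15\begin{pmatrix}1&-4\\0&-1\end{pmatrix}.
\]
Left and right preconditioning both give $\rho(\HD)=(3+\sqrt7)/5>1$. Here
$\rho_2(\cA)=\sqrt2/5$, and for $\gamma=2/5$ the solution of \eqref{eq:lyap} is
$P=\left(\begin{smallmatrix}4&-6\\-6&16\end{smallmatrix}\right)$. After a diagonal
scaling, which does not affect $\rho(\HD)$, the Cholesky factor of $P$ gives
\[
R=\begin{pmatrix}1&3/2\\0&1\end{pmatrix},\qquad
\HD=\frac15\begin{pmatrix}3/2&7/4\\1&3/2\end{pmatrix},\qquad
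\rho(\HD)=\frac{3+\sqrt7}{10}\approx0.565 .
\]
The optimum $\mu(\cA)=\rho_1(\cA)=0.4$ is attained for
$R=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$, which transforms $5A_1$
and $5A_2$ to signed permutation matrices.
\end{example}

\begin{example}
Let $A(p)=I_2+pB$ with $B=\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$
and $p\in[-\delta,\delta]$. This is the extremal block of \cite{SH21}, and square
preconditioners verify regularity only for $\delta<1/2$. Take
\[
R=\begin{pmatrix}1&0&1&1\\0&1&1&-1\end{pmatrix},\qquad
L=\frac14\begin{pmatrix}2&0\\0&2\\1&1\\1&-1\end{pmatrix},\qquad
|LBR|=\frac12\begin{pmatrix}1&1&2&0\\1&1&0&2\\0&1&1&1\\1&0&1&1\end{pmatrix}.
\]
Then $RL=I_2$, and $(\sqrt2,\sqrt2,1,1)^T$ is a positive eigenvector of $|LBR|$ for the
eigenvalue $1+\sqrt2/2$. By Proposition~\ref{prop:valid}, the system can be solved for
all $\delta<2-\sqrt2\approx0.586$.
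\end{example}

\section{Conclusions}

We have extended the $\sqrt2$ bound for double preconditioning from one parameter to any
number of parameters. For each fixed $K\geqslant3$ the worst-case factor is of order
$\sqrt n$, and a preconditioner computed from a Lyapunov equation achieves this order.
Rectangular factors keep the order $\sqrt n$ for all $K$, and they improve the constant
for one parameter.

Some questions remain open. For square preconditioners and unbounded $K$ we only know
that the factor lies between $c\sqrt n$ and $Cn^{2/3}$. For $K=2$ our bounds differ by a
factor $n^{o(1)}$. We do not know whether $4/\pi$ is the best constant for rectangular
factors. Finally, the constant $c$ produced by our counting argument is very small, so
parts (ii) and (iii) of Theorem~\ref{thm:square} are informative only for very large
$n$.

\end{document}
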